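# Multi-Layer Gaussian Graphical Model: Minimax Accuracy under Bounded Eigenvalues

Claude

*Autonomous unpublished manuscript*

## 1 Discussion about Complexity

Consider $K$ layers on the same $p\ge2$ variables. Layer $k$ provides $n$ observations from $N_p(0,\Sigma^k)$, and all observations are independent. We study the model of Hu (2021), in which the precision matrices $\Omega^k=(\Sigma^k)^{-1}$ share a few sparse symmetric components:

$$\Omega^k=\Theta_0+\sum_{l=1}^r u_{lk}\Theta_l,\qquad k=1,\dots,K. \tag{1}$$

A *position* is a pair $(i,j)$ with $i\le j$, so there are $m=p(p+1)/2$ positions. An *index* is a triple of integers $\nu=(r,b,b_0)$ with $1\le r\le\min(K,m)$, $1\le b\le m$ and $0\le b_0\le m-p$. Let $\mathcal M_\nu$ be the set of tuples $\Omega=(\Omega^k)$ of the form (1) in which

- each of $\Theta_1,\dots,\Theta_r$ is supported on at most $b$ positions;
- $\Theta_0$ is supported on the diagonal and at most $b_0$ other positions;
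- the loadings $u_{lk}$ are arbitrary real numbers.

Hu counts all nonzero entries, so the feasible set of that note is contained in $\mathcal M_\nu$. Define

$$D=D_\nu=p+Kr+b_0\log\frac{em}{b_0}+rb\log\frac{em}{b},\qquad \psi=\min\Big\{\frac Dn,\ \frac pn+K\min(b_0+rb,\,p)\Big\},$$

where the term in $b_0$ vanishes if $b_0=0$.

Suppose that the eigenvalues of the $\Omega^k$ lie in a fixed interval $[\tau_1,\tau_2]$, with $0<\tau_1<\tau_2$. Theorem 2.1 of Hu (2021) states a bound of order $K\{(b_0+rb)\sqrt{\log p/n}+\sqrt{p\log p/n}\}$ on $\sum_k\|\hat\Omega^k-\Omega^k\|_F$. We improve it to $\sqrt{KD/n}$. The new bound holds for every $n\ge1$ if the fitted eigenvalues are capped by a constant, and for Hu's uncapped estimator under the sample size condition (7). We also prove that the minimax rate is $\sqrt{K\psi}$ for all $n,K,p$ and $\nu$, with no logarithmic gap. A capped penalized likelihood attains this rate without knowing $\nu$. We make no claim about efficient computation.

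No identifiability condition is imposed. The components may be almost collinear and the loadings arbitrarily large, so a grid on the factors does not cover $\mathcal M_\nu$. This section approximates the model by linear spaces instead.

Identify the symmetric matrices isometrically with $\mathbb R^m$. For a tuple $\Delta=(\Delta^k)$, let $\mathrm{Unfold}(\Delta)$ be the $K\times m$ matrix with rows $\Delta^k$. Write $\|\Delta\|_F$ and $\|\Delta\|_*$ for its Frobenius and nuclear norms, and put $\|\Delta\|_{\rm op}=\max_k\|\Delta^k\|_{\rm op}$. A *pattern* is a choice of the allowed positions of $\Theta_0,\dots,\Theta_r$. The number of patterns is $\binom{m-p}{b_0}\binom mb^r\le e^D$.

**Proposition 1.** *Let $T$ lie in the Euclidean ball of radius $R$ about the origin, and let $\varepsilon>0$.*

1. *If $T$ lies in the image of a polynomial map of degree at most two on $\mathbb R^d$, then $T$ contains an $\varepsilon$-net of size at most $2^d(1+2R/\varepsilon)^{2d}$.*
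2. *Let $B=B(\theta)$ be an $m\times\rho$ matrix that is linear in $\theta\in\mathbb R^d$. If $T$ consists of projections $B(B^TB)^{-1}B^T$, the same bound holds with an extra factor $\binom{d+\rho^2}{d}$.*

*Proof.* Extend the map to complex parameters, and let $X$ be the Zariski closure of its image. This is an irreducible variety of dimension $d'\le d$, and we may assume $d'\ge1$. Let $\omega$ be the volume of the unit ball of $\mathbb C^{d'}$. We use two classical inequalities (see Chirka, 1989). The $2d'$-volume of $X$ inside a ball of radius $a$ is at most $\deg(X)\,\omega a^{2d'}$. It is at least $\omega a^{2d'}$ if the center belongs to $X$ (Lelong's inequality).

The open balls of radius $\varepsilon/2$ around an $\varepsilon$-separated subset of $T$ are disjoint and lie in a ball of radius $R+\varepsilon/2$. Hence a maximal such subset, which is an $\varepsilon$-net, has at most $\deg(X)(1+2R/\varepsilon)^{2d'}$ points.

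It remains to bound the degree. The image contains a dense Zariski open subset of $X$ over which the fibers have pure dimension $d-d'$. A generic affine subspace of codimension $d'$ meets $X$ in $\deg(X)$ points, all in this subset. A further $d-d'$ generic affine equations in $\theta$ cut each of these fibers in a nonempty finite set. We obtain $d$ equations in $\theta$ whose number of solutions is finite and at least $\deg(X)$.

In case 1, Bézout's theorem gives $\deg(X)\le2^d$. In case 2, introduce an unknown $\rho\times\rho$ matrix $N$, add the equations $B^TBN=I$, and write the projection as $BNB^T$. There are now $d+\rho^2$ equations, each of degree at most two in $\theta$ and at most one in $N$. The two-homogeneous Bézout theorem (Morgan and Sommese, 1987) bounds the number of isolated solutions by the coefficient of $x^dy^{\rho^2}$ in $(2x+y)^{d+\rho^2}$. This coefficient is $2^d\binom{d+\rho^2}{d}$. □

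**Proposition 2.** *Fix an index $\nu$ and a tuple $\Omega^\circ\in\mathcal M_{\nu^\circ}$. There is a family $\mathcal L$ of at most $e^{CD_\nu}$ linear spaces, each of dimension at most $D_\nu+D_{\nu^\circ}$, such that every $\Delta\in\mathcal M_\nu-\Omega^\circ$ satisfies*

$$\min_{L\in\mathcal L}\ \min_{y\in L}\|\Delta-y\|_*\le\sqrt{rb/m}\,\|\Delta\|_F .$$

*Here $C$ is an absolute constant.*

*Proof.* Fix a representation of $\Omega^\circ$, and let $V$ be the span of $\Theta_1^\circ,\dots,\Theta^\circ_{r^\circ}$. Fix a pattern, and let $\Delta=\Omega'-\Omega^\circ$, where $\Omega'$ has this pattern. The average $\bar\Delta=K^{-1}\sum_k\Delta^k$ lies in a coordinate space $F$ determined by the pattern, with $\dim F\le p+b_0+rb+b_0^\circ+r^\circ b^\circ$.

Let $W$ be the span of the projections of $\Theta'_1,\dots,\Theta'_r$ onto $V^\perp$. Then $\Delta^k-\bar\Delta\in V\oplus W$ for every $k$. Some $\rho\le r$ of these projections form a basis of $W$, and there are at most $2^r$ choices of their labels. For fixed labels, the basis matrix is linear in $\rho b$ parameters. The orthogonal projection $P_W$ satisfies $\|P_W\|_F\le\sqrt r$.

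Apply Proposition 1(2) with $R=\sqrt r$ and $\varepsilon=\sqrt{rb/m}$. Since $\rho,b\le m$, the possible projections $P_W$ have an $\varepsilon$-net of size at most

$$\Big\{2e\Big(1+\frac\rho b\Big)\frac{9m}b\Big\}^{\rho b}\le\Big(\frac{36e\,m^2}{b^2}\Big)^{rb}.$$

For each net point $P_{W'}$, include in $\mathcal L$ the space

$$L=\{(\Gamma+Y^k)_{k\le K}:\ \Gamma\in F,\ Y^k\in V\oplus W'\}.$$

Its dimension is at most $\dim F+K(r+r^\circ)\le D_\nu+D_{\nu^\circ}$. Counting patterns, labels and net points gives $|\mathcal L|\le e^{CD_\nu}$.

Finally, take $W'$ with $\|P_W-P_{W'}\|_F\le\varepsilon$, and set $y^k=\bar\Delta+(P_V+P_{W'})(\Delta^k-\bar\Delta)$. Then $y\in L$ and

$$\mathrm{Unfold}(\Delta-y)=\mathrm{Unfold}\big((\Delta^k-\bar\Delta)_k\big)\,(P_W-P_{W'}).$$

The nuclear norm of a product is at most the product of the Frobenius norms, so $\|\Delta-y\|_*\le\varepsilon\|\Delta\|_F$. □

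**Remark 1.** Proposition 1 combines classical tools. Counting separated points by Lelong's inequality is an idea used by Gromov (2003). Zhang and Kileel (2023) give related covering bounds for real varieties and polynomial images, which depend on the ambient dimension. Covering a shared subspace and then treating the coefficients linearly is familiar from multi-task regression (Du et al., 2021). The point of Proposition 2 is that fine resolution is paid for only on the $rb$ component parameters. The $Kr$ loadings incur no logarithm.

## 2 A sharp accuracy bound

Let $S^k$ be the average of $XX^T$ over the observations of layer $k$. Put $Q^k(M)=\mathrm{tr}(S^kM)-\log|M|$ and $Q(\Omega')=\sum_kQ^k(\Omega'^k)$. The constrained problem is

$$\min\ Q(\Omega')\qquad\text{s.t.}\quad \Omega'\in\mathcal M_\nu,\quad \Omega'^k\succ0\ \text{ for all }k.$$

As in Hu (2021), exact minimization is not required. A *fit* is any feasible $\hat\Omega$ with $Q(\hat\Omega)\le Q(\Omega)$. Additional identifiability constraints can only reduce the set of fits.

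Throughout, the true tuple satisfies

$$\tau_1I\preceq\Omega^k\preceq\tau_2I,\qquad k=1,\dots,K. \tag{2}$$

Fix a cap $\tau\ge\tau_2$. The positive constants $c,C,C_0,C_1$ depend only on $\tau_1,\tau_2,\tau$, and $c,C$ may change from line to line. For $t\ge1$, we write $\delta_t$ for a quantity of the form $C\exp\{-c\sqrt{t(K+p^2)}\}$.

Let $E^k=S^k-\Sigma^k$, and let $\mu_{kj}$ be the eigenvalues of $(\Sigma^k)^{1/2}\Delta^k(\Sigma^k)^{1/2}$. Whenever all $\Omega^k+\Delta^k$ are positive definite,

$$Q(\Omega+\Delta)-Q(\Omega)=Z(\Delta)+\Phi(\Delta),$$

where

$$Z(\Delta)=\sum_k\mathrm{tr}(E^k\Delta^k),\qquad \Phi(\Delta)=\sum_{k,j}\{\mu_{kj}-\log(1+\mu_{kj})\}.$$

Let $\sigma_{kj}$ be the singular values of $\Delta^k$. After ordering, $|\mu_{kj}|\ge\sigma_{kj}/\tau_2$. Since $x-\log(1+x)\ge x^2/\{2(1+|x|)\}$ for $x>-1$,

$$\Phi(\Delta)\ge c\,h(\Delta),\qquad h(\Delta):=\sum_{k,j}\min(\sigma_{kj}^2,\sigma_{kj}). \tag{3}$$

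In particular, $\Phi(\Delta)\ge c\|\Delta\|_F^2$ when $\|\Delta\|_{\rm op}\le\tau$. If $\Omega+\Delta$ also satisfies (2), then $1+\mu_{kj}\ge\tau_1/\tau_2$, and so $\Phi(\Delta)\le C\|\Delta\|_F^2$.

We use two standard Gaussian bounds (see Vershynin, 2012). For fixed $\Delta$, the variable $Z(\Delta)$ is a weighted sum of independent centered chi-squares. Bernstein's inequality gives

$$P\Big(|Z(\Delta)|>C\|\Delta\|_F\sqrt{x/n}+C\|\Delta\|_{\rm op}\,x/n\Big)\le2e^{-x}. \tag{4}$$

For an $n\times q$ standard Gaussian matrix $G$, with probability at least $1-2e^{-x^2/2}$,

$$\text{all singular values of }G\text{ are within }\sqrt q+x\text{ of }\sqrt n. \tag{5}$$

**Proposition 3.** *Assume (2). For all $n\ge1$ and $t\ge1$, with probability at least $1-\delta_t$, every tuple $\gamma$ satisfies*

$$|Z(\gamma)|\le C\sqrt{t(K+m)/n}\;\|\gamma\|_*.$$

*Proof.* Theorem 1 of Adamczak, Litvak, Pajor and Tomczak-Jaegermann (2011) has the following special case. Let $Y_1,\dots,Y_M\in\mathbb R^M$ be independent, and let $\kappa\ge1$. Suppose that $\|\langle Y_i,v\rangle\|_{\psi_1}\le\kappa$ for all $i$ and all unit $v$, and that $P(\max_i|Y_i|>\kappa\sqrt M)\le e^{-\sqrt M}$. Then the matrix with columns $Y_i$ has operator norm at most $C\kappa\sqrt M$ with probability at least $1-2e^{-c\sqrt M}$.

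Take $M=\lceil t(K+p^2)\rceil$ and $Y_k=\sqrt nE^k$, padded with zero coordinates and zero vectors. The first hypothesis follows from (4).

For the second, (5) gives $|Y_k|\le C(p+x)$ with probability at least $1-2e^{-x}$. To see this, use $\|E^k\|_F\le\sqrt p\,\|E^k\|_{\rm op}$ if $n\ge p$, and $\|E^k\|_F\le\sqrt n\,\|S^k\|_{\rm op}+C\sqrt p$ if $n<p$. Now take $x=\sqrt M+\log(2K)\le C\sqrt M$ and a union bound over $k$.

Thus $\mathrm{Unfold}(E)$ has operator norm at most $C\sqrt{M/n}$, and the claim follows by duality. □

**Proposition 4.** *Assume (2). Fix $\Omega^\circ\in\mathcal M_{\nu^\circ}$, $\eta>0$ and $t\ge1$. With probability at least $1-\delta_t$,*

$$|Z(\Delta)|\le\eta\|\Delta\|_F^2+C_\eta\,t\,(D_\nu+D_{\nu^\circ})/n$$

*for all indices $\nu$ and all $\Delta\in\mathcal M_\nu-\Omega^\circ$ with $\|\Delta\|_{\rm op}\le\tau$.*

*Proof.* Fix $\nu$ and an integer $j\ge0$. Put $\bar D=D_\nu+D_{\nu^\circ}$ and $R_j=2^j\sqrt{t\bar D/n}$, and define

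$$\mathcal B=\{\beta:\|\beta\|_F\le R_j,\ \|\beta\|_{\rm op}\le\tau\},\qquad \mathcal H=\{\gamma:\|\gamma\|_*\le R_j\sqrt{rb/m}\}.$$

On the event of Proposition 3, which does not depend on $\nu$ or $j$,

$$\sup_{\mathcal H}|Z|\le CR_j\sqrt{\frac{t\,rb(K+m)}{mn}}\le CR_j\sqrt{\frac{t(Kr+rb)}n}.$$

For each space $L$ of Proposition 2, the set $\mathcal C_L=L\cap(\mathcal B+\mathcal H)$ is a symmetric convex body in $L$. By the volume argument, there is $N_L\subset\mathcal C_L$ with $|N_L|\le5^{\bar D}$ and $\mathcal C_L\subset N_L+\frac12\mathcal C_L$. Linearity of $Z$ gives $\sup_{\mathcal C_L}|Z|\le2\max_{N_L}|Z|$. For each $y\in N_L$, fix a nonrandom decomposition $y=\beta_y+\gamma_y$ with $\beta_y\in\mathcal B$ and $\gamma_y\in\mathcal H$.

By Proposition 2, every $\Delta\in(\mathcal M_\nu-\Omega^\circ)\cap\mathcal B$ belongs to $\mathcal C_L+\mathcal H$ for some $L$. Therefore

$$|Z(\Delta)|\le2\max_{L}\max_{y\in N_L}|Z(\beta_y)|+3\sup_{\mathcal H}|Z|.$$

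The maximum involves at most $e^{C\bar D}$ points of $\mathcal B$. Apply (4) to each with $x=(C+t)\bar D+j$. Outside a further event of probability $2e^{-t\bar D-j}$,

$$|Z(\Delta)|\le CR_j\sqrt{\frac{t\bar D+j}n}+C\,\frac{t\bar D+j}n\le C\,2^j\sqrt{1+j}\;\frac{t\bar D}n .$$

Since $D_\nu\ge p+K+(r-1)+b+b_0$, these failure probabilities sum over all $j$ and $\nu$ to at most $Ce^{-t(p+K)}\le\delta_t$.

Given $\Delta$, choose the smallest $j$ with $\|\Delta\|_F\le R_j$. If $j=0$, the claim follows. Otherwise $\|\Delta\|_F^2>4^{j-1}t\bar D/n$, and we use $C2^j\sqrt{1+j}\le\eta4^{j-1}+C_\eta$. □

**Theorem 2.1.** *Let $\Omega\in\mathcal M_\nu$ satisfy (2), and let $t\ge1$.*

*(a) For every $n\ge1$, with probability at least $1-\delta_t$, every fit with $\|\hat\Omega\|_{\rm op}\le\tau$ satisfies $\sum_k\|\hat\Omega^k-\Omega^k\|_F^2\le CtD/n$, and hence*

$$\sum_{k=1}^K\|\hat\Omega^k-\Omega^k\|_F\le C\sqrt{\frac{tK}{n}\Big(p+Kr+b_0\log\frac{em}{b_0}+rb\log\frac{em}b\Big)}. \tag{6}$$

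*(b) Put $q=\min(p,4rb)$, and suppose that, for a sufficiently large constant $C_0$,*

$$n\ge C_0\Big(q\log\frac{ep}q+\log K+\frac{tD}K\Big). \tag{7}$$

*Then, with probability at least $1-Ce^{-tD}-2e^{-n/C_0}$, every fit satisfies (6), with no cap on its eigenvalues.*

*Proof.* Let $\Delta=\hat\Omega-\Omega$. Every fit satisfies $\Phi(\Delta)\le|Z(\Delta)|$.

For (a), we have $\|\Delta\|_{\rm op}\le\tau$. By (3) and Proposition 4 with $\Omega^\circ=\Omega$,

$$c\|\Delta\|_F^2\le\eta\|\Delta\|_F^2+2C_\eta tD/n .$$

Taking $\eta=c/2$ proves the squared bound. The Cauchy–Schwarz inequality gives (6).

For (b), assume $C_0\ge9$. The constants $c,C$ below do not depend on $C_0$. Write $h=h(\Delta)$. Separating the singular values at 1 gives

$$\sum_k\|\Delta^k\|_F\le\sqrt{Kh}+h. \tag{8}$$

We will show that, with the stated probability, all fits satisfy

$$|Z(\Delta)|\le C\sqrt{h\,tD/n}+CC_0^{-1/2}h. \tag{9}$$

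For each pattern of the fit, fix a set $J$ of $q$ variables containing all variables touched by the fitted or true components with $l\ge1$. Let $A^k$ be $\Delta^k$ with the entries outside $J\times J$ set to zero. Then $\Delta^k=\Gamma+A^k$, where $\Gamma$ does not depend on $k$.

Split $A^k=A^k_{\rm big}+A^k_{\rm small}$ spectrally, placing the eigenvalues of modulus greater than 1 in $A^k_{\rm big}$. Let $j$ be the total number of such eigenvalues over all layers. Passing to a submatrix does not increase singular values, so $h(A)\le h$. Consequently $j\le h$, $\|A_{\rm small}\|_F^2\le h$, and the moduli of the large eigenvalues sum to at most $h$. We bound the three parts in turn.

*The common part.* For each pattern, $\Gamma$ lies in a fixed linear space of dimension at most $p+2b_0\le2D$. Apply (4) to a $1/2$-net of its unit sphere, and take a union bound over patterns. With probability at least $1-2e^{-tD}$,

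$$|Z(\Gamma,\dots,\Gamma)|\le C\|\Gamma\|_F\Big(\sqrt{\frac{KtD}n}+\frac{tD}n\Big)\le CK\|\Gamma\|_F\sqrt{\frac{tD}{nK}} .$$

Since $\|\Gamma\|_F\le\|\Delta^k\|_F$ for every $k$, (7) and (8) bound this by the right side of (9).

*The large eigenvalues.* Write the data matrix of layer $k$, restricted to $J$, as $G_{kJ}(\Sigma^k_{JJ})^{1/2}$. Here $G_{kJ}$ is an $n\times q$ standard Gaussian matrix. By (7), there are at most $K\binom pq\le e^{n/C_0}$ pairs $(k,J)$. Apply (5) with $x=2\sqrt{n/C_0}$. With probability at least $1-2e^{-n/C_0}$,

$$\|G_{kJ}\|_{\rm op}\le2\sqrt n\quad\text{and}\quad\|E^k_{JJ}\|_{\rm op}\le CC_0^{-1/2}\qquad\text{for all }k,J. \tag{10}$$

On this event, $|Z(A_{\rm big})|\le CC_0^{-1/2}h$.

*The small eigenvalues.* We first replace $Z$ by a sub-Gaussian process. Fix $J$. Let $\Pi$ clip singular values at $2\sqrt n$, and put $F_k=n^{-1}\Pi(G_{kJ})^T\Pi(G_{kJ})$. The map $\Pi$ is the Frobenius projection onto a convex set, so $F_k$ is a $4/\sqrt n$-Lipschitz function of $G_{kJ}$. Rotational invariance gives $\mathbb EF_k=\alpha I$. By (5) and $q\le n/9$,

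$$0\le1-\alpha\le n^{-1}\mathbb E\big[\|G_{kJ}\|_{\rm op}^2\,1\{\|G_{kJ}\|_{\rm op}>2\sqrt n\}\big]\le Ce^{-cn}.$$

For tuples $Y$ supported on $J\times J$, define the centered linear process

$$\tilde Z_J(Y)=\sum_k\mathrm{tr}\big\{(F_k-\alpha I)(\Sigma^k_{JJ})^{1/2}Y^k_{JJ}(\Sigma^k_{JJ})^{1/2}\big\}.$$

By Gaussian concentration, its sub-Gaussian norm is at most $C\|Y\|_F/\sqrt n$. No clipping occurs on the event (10), so there

$$|Z(Y)-\tilde Z_J(Y)|\le Ce^{-cn}\sqrt{Kq}\,\|Y\|_F\le C\sqrt{K/n}\,\|Y\|_F. \tag{11}$$

Now fix the pattern, the number $j$, and the layers $k_1,\dots,k_j$ and signs $\epsilon_1,\dots,\epsilon_j$ of the large eigenvalues. Then $A_{\rm small}$ belongs to the set of tuples

$$\Big((\Omega'^k-a\Omega^k)_{JJ}-\sum_{i:\,k_i=k}\epsilon_iv_iv_i^T\Big)_{k\le K},$$

where $\Omega'\in\mathcal M_\nu$ has the fixed pattern, $a\in\mathbb R$ and $v_i\in\mathbb R^J$. This set is closed under positive scaling. It is the image of a polynomial map of degree two in $d\le D+1+jq$ variables. By Proposition 1(1), its elements of unit norm have metric entropy at most $Cd\log(3/\varepsilon)$ for $0<\varepsilon\le1$.

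The tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) now gives $|\tilde Z_J(Y)|\le C\|Y\|_F\sqrt{(d+x)/n}$ on the whole set, with probability at least $1-2e^{-x}$. Take $x=(t+1)D+j\log(2K)+j$, and sum over patterns, layers, signs and $j\ge0$. The total failure probability is at most $Ce^{-tD}$. Together with (11), this yields

$$|Z(A_{\rm small})|\le C\sqrt h\,\sqrt{\frac{tD+j(q+\log K)}n}\le C\sqrt{h\,tD/n}+CC_0^{-1/2}h .$$

This proves (9). By (3), $ch\le|Z(\Delta)|$, so for $C_0$ large we get $h\le CtD/n$. Since $tD/n\le K$, inequality (8) gives (6). □

**Remark 2.** The right side of (6) is at most

$$C\sqrt t\,\bigg\{K\sqrt{\frac rn}+\sqrt{\frac{K\{p+(b_0+rb)\log p\}}{n}}\bigg\}.$$

Relative to Hu's bound, the sparsity enters through its square root, and the cost of the components drops by a further factor $\sqrt K$. That note asks how the rate depends on $K$ when $r=1$. In this case our bound on the average error per layer is of order at most $n^{-1/2}+[\{p+(b_0+b)\log p\}/(nK)]^{1/2}$. The components are learned from all $nK$ observations, and each loading from the $n$ observations of its layer.

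**Remark 3.** Without the cap, some condition on $n$ is necessary. Suppose $n<p$ and $b\ge(n+1)(n+2)/2$. There is a vector $v\ne0$ supported on $n+1$ coordinates with $S^1v=0$. Take $\hat\Omega^1=I+uvv^T$, and $\hat\Omega^k=I$ for $k>1$. Then $Q(\hat\Omega)\to-\infty$ as $u\to\infty$, so there are fits with arbitrarily large error.

For fixed $t$ and $n\gg\log K$, condition (7) eventually holds whenever Hu's bound on the average error tends to zero. It also permits $n\ll p$ when $K$ is large and $rb$ is small.

We next remove the assumption that the rank and sparsity are known, and allow model (1) to hold only approximately. Let $(\tilde\nu,\tilde\Omega)$ come within $1/n$ of the infimum of

$$Q(\Omega')+\lambda D_{\nu'}/n\qquad\text{over all }\nu'\text{ and all }\Omega'\in\mathcal M_{\nu'}\text{ with }0\prec\Omega'^k\preceq\tau I .$$

The infimum is finite because $Q\ge-Kp\log\tau$ on this set. The form of the penalty follows the model selection approach of Barron, Birgé and Massart (1999).

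**Theorem 2.2.** *Let $\Omega$ be any tuple satisfying (2). Let $n\ge1$, $t\ge1$ and $\lambda\ge C_1t$, with $C_1$ sufficiently large. For each fixed $\Omega^\circ\in\mathcal M_{\nu^\circ}$ satisfying (2), with probability at least $1-\delta_t$,*

$$\|\tilde\Omega-\Omega\|_F^2\le C\big(\|\Omega^\circ-\Omega\|_F^2+\lambda D_{\nu^\circ}/n\big).$$

*In particular, if $\Omega\in\mathcal M_\nu$, then with probability at least $1-\delta_t$,*

$$\sum_k\|\tilde\Omega^k-\Omega^k\|_F^2\le C\lambda\psi,\qquad \sum_k\|\tilde\Omega^k-\Omega^k\|_F\le C\sqrt{\lambda K\psi}.$$

*Proof.* Comparing the criterion at $\tilde\Omega$ and at $\Omega^\circ$ gives

$$\Phi(\tilde\Omega-\Omega)\le\Phi(\Omega^\circ-\Omega)+|Z(\tilde\Omega-\Omega^\circ)|+\frac{\lambda(D_{\nu^\circ}-D_{\tilde\nu})+1}n .$$

The left side is at least $c\|\tilde\Omega-\Omega\|_F^2$, and the first term on the right is at most $C\|\Omega^\circ-\Omega\|_F^2$. By Proposition 4, the second term is at most

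$$2\eta\|\tilde\Omega-\Omega\|_F^2+2\eta\|\Omega^\circ-\Omega\|_F^2+C_\eta t(D_{\tilde\nu}+D_{\nu^\circ})/n .$$

Choosing $\eta=c/4$ and $C_1\ge\max(1,C_\eta)$ proves the first claim.

Now let $\Omega\in\mathcal M_\nu$. The choice $\Omega^\circ=\Omega$ gives the first entry of the minimum defining $\psi$. For the second entry, take $\Omega^{\circ k}=\mathrm{diag}(\Omega^1)$ for all $k$ and $\nu^\circ=(1,1,0)$, so that $D_{\nu^\circ}\le C(p+K)$. Each matrix $\Omega^k-\Omega^{\circ k}$ is supported on at most $b_0+rb$ positions and has operator norm at most $\tau_2$. Its squared Frobenius norm is therefore at most $C\min(b_0+rb,p)$. The remaining term $K/n$ is at most $K\min(b_0+rb,p)$. □

## 3 A matching lower bound

To cover small $n$, the alternatives must be far apart in Frobenius norm while still satisfying (2). Signed graphs of small spectral radius provide them.

**Proposition 5.** *Let $1\le s\le m$, and let $H=s$ or $H=s\log(em/s)$. There is a set $\mathcal A$ of at least two symmetric matrices with entries in $\{0,\pm1\}$, each supported on at most $s$ positions, such that*

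$$\log|\mathcal A|\ge cH,\qquad\|A-A'\|_F^2\ge cs,\qquad\|A\|_{\rm op}^2\le C\max(1,s/p)$$

*for all distinct $A,A'\in\mathcal A$. For the choice $H=s$, all members are supported on one common set of $s$ positions, which lies on the diagonal if $s\le p$.*

*Proof.* If $p<100$, take $\mathcal A=\{0,e_1e_1^T\}$. Otherwise put $w=\lfloor p/2\rfloor$, $s'=\min(s,\lfloor w^2/1000\rfloor)$ and $d=\lceil8s'/w\rceil$. Note that $s'\ge cs$.

Consider bipartite graphs on $w+w$ vertices with $s'$ edges and maximum degree at most $d$. Build such a graph one edge at a time. At each step, at most $s'/d\le w/8$ vertices on either side have degree $d$. So at least $(7w/8)^2-s'\ge w^2/2$ edges are available, and there are at least $\{w^2/(2s')\}^{s'}$ such graphs.

At most $2^{s'}(2ew^2/s')^{s'/2}$ of them share more than $s'/2$ edges with a given one. Greedy selection therefore gives at least $\{w^2/(32es')\}^{s'/2}$ graphs, any two of which differ in at least $s'$ edges. The logarithm of this number is at least $cs\log(em/s)$.

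Every bipartite graph of maximum degree at most $d$ has a signed adjacency matrix of operator norm at most $2\sqrt d$. This is the signing theorem of Marcus, Spielman and Srivastava (2015), combined with the Heilmann–Lieb bound as in that paper. Signing each selected graph in this way settles the case $H=s\log(em/s)$.

For $H=s$, we use the Varshamov–Gilbert bound. A set of size $a\ge1$ has at least $\max(2,2^{a/8})$ subsets whose pairwise symmetric differences have size at least $a/8$. If $s\le p$, apply this to $s$ diagonal positions. If $s>p$, apply it to the edges of one of the graphs above, and sign each resulting subgraph. □

**Theorem 3.1.** *Let $0<\tau_1<\tau_2$. For all $n,K\ge1$, $p\ge2$, every index $\nu$ and every estimator $\check\Omega$, there is $\Omega\in\mathcal M_\nu$ satisfying (2) such that*

$$P\Big(\sum_{k=1}^K\|\check\Omega^k-\Omega^k\|_F\ge c\sqrt{K\psi}\Big)\ge\frac18 .$$

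*On the same event, $\sum_k\|\check\Omega^k-\Omega^k\|_F^2\ge c^2\psi$.*

*Proof.* Take a set $\mathcal A$ from Proposition 5. Divide the layers into $g\le K$ groups, each of size at most $2K/g$. Draw $A_1,\dots,A_g$ independently and uniformly from $\mathcal A$. For $k$ in group $i$, set

$$\Omega^k=\frac{\tau_1+\tau_2}2I+aA_i,\qquad a^2=c'\min\Big\{\frac{gH}{nKs},\,1,\,\frac ps\Big\}.$$

For a small constant $c'$, condition (2) holds. Also, the Kullback–Leibler divergence between any two possible laws of the data in one group is at most $Cn(K/g)a^2s\le0.1\log|\mathcal A|$. The other groups carry no information about $A_i$.

Hence every guess of $A_i$ is wrong with probability at least $1/4$. This follows from Fano's inequality if $|\mathcal A|\ge3$, and from Pinsker's inequality if $|\mathcal A|=2$. Apply it to the candidate nearest to $\check\Omega^k$. For each $k$, we get $\|\check\Omega^k-\Omega^k\|_F\ge ca\sqrt s$ with probability at least $1/4$.

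The fraction of layers with such an error has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/8$. Thus some tuple in the support of the prior has, with probability at least $1/8$, total error at least $cKa\sqrt s\ge c\sqrt{K\xi}$, where

$$\xi=\min\{gH/n,\ Ks,\ Kp\}.$$

We make four choices, each of which stays inside $\mathcal M_\nu$.

1. **The diagonal.** Take $g=1$ and $H=s=p$, and place the perturbation in $\Theta_0$. Then $\xi=\xi_1:=p/n$.

2. **The intercept.** If $b_0\ge1$, take $g=1$, $s=b_0$ and $H=s\log(em/s)$, again perturbing $\Theta_0$. Then $\xi=\xi_2:=\min\{b_0\log(em/b_0)/n,\,Kb_0,\,Kp\}$. If $b_0=0$, put $\xi_2=0$.

3. **The loadings.** Take $g=K$ and $H=s=r$. Let $\Theta_1,\dots,\Theta_r$ be the elementary symmetric matrices at the $r$ common positions. Then $\xi=\xi_3:=\min\{Kr/n,\,Kp\}$.

4. **The components.** Let $\ell=\min\{r,\max(1,\lfloor p/b\rfloor)\}$, and take $g=\lfloor r/\ell\rfloor$, $s=\ell b$ and $H=s\log(em/s)$. Each $A_i$ is a sum of $\ell$ matrices supported on at most $b$ positions, so $g\ell\le r$ components suffice. We have $gs\ge rb/2$ and $s\ge\min(rb,p)/2$. Either $s=b$ or $s\le p$, so $\log(em/s)\ge c\log(em/b)$. Hence $\xi\ge c\,\xi_4$, where $\xi_4:=\min\{rb\log(em/b)/n,\,Krb,\,Kp\}$.

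It remains to show that $\xi_1+\dots+\xi_4\ge c\psi$.

If $nK\ge\log p$, then $\log(em)\le CnK$. The middle entries in $\xi_2$ and $\xi_4$ can then be dropped at the cost of a constant. The sum is at least $c\min(D/n,Kp)\ge c\psi/2$.

If $nK<\log p$, we use that $s\log(em/s)$ is increasing on $[1,m]$ and that $em/p\ge p$. Thus $s\log(em/s)\ge\min(s,p)\log p$. This gives $\xi_2\ge K\min(b_0,p)$ and $\xi_4\ge K\min(rb,p)$, so $\xi_1+\xi_2+\xi_4\ge\psi$. □

**Remark 4.** Take $t$ to be a large constant and $\lambda=C_1t$. Theorems 2.2 and 3.1 then show that the minimax rates in probability over $\mathcal M_\nu$, under (2), are $\sqrt{K\psi}$ for the sum of the errors and $\psi$ for the sum of their squares. If $nK\ge\log p$ and $D\le nKp$, then $\psi\asymp D/n$, so (6) itself is optimal. This range contains all parameters allowed by (7). The lower bound concerns unrestricted loadings. Subclasses such as the membership model may have smaller rates.

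**Remark 5.** Applying the bound of Rothman et al. (2008) to each layer separately gives the order $K\sqrt{(p+b_0+rb)\log p/n}$. Guo et al. (2011) obtain a bound of the same order for a joint penalty with $K$ fixed. Lee and Liu (2015) obtain a faster rate for a common part in certain cases. Cai et al. (2016) and Bhowal et al. (2026) exploit shared supports, but leave the edge values free in each layer. Zhang and Li (2022) let the precision matrix depend on observed covariates, which corresponds to known loadings.

The closest work we know with unknown sparse factors is Klopp et al. (2017), for matrices observed with independent sub-Gaussian noise. Their rates are exact for factors over finite alphabets, and have a logarithmic gap for bounded real factors. Here the factors are unbounded, and the noise entries within a layer are dependent and only sub-exponential. We know of no earlier matching upper and lower bounds for model (1).

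## 4 Next

- Find the smallest $n$ at which uncapped fits satisfy (6). Remark 3 shows that $n\gtrsim\sqrt b$ is necessary, which leaves a gap to (7).
- Determine when the rate $\psi$ can be attained in polynomial time.
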